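# A Recovery Theory for Learned Gaussian Priors: Low-Rank Recovery by EM near the Degrees-of-Freedom Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-rank matrix can be estimated from linear measurements by giving its columns a Gaussian prior and learning the covariance of that prior with the EM algorithm. Xin and Wipf (2015) reported that this approach succeeds with about as many measurements as the matrix has degrees of freedom, and left general recovery guarantees open. We prove such a guarantee for the unmodified iterations. Consider a $d\times n$ matrix of rank $r$ with $d\le n$. For every $\varepsilon\in(0,1]$ there is a constant $K$ such that, with high probability, EM converges to this matrix at a linear rate from $m$ Gaussian measurements whenever
$$(1+\varepsilon)\,rn+Krd\le m\le dn/K .$$
The algorithm is not told the rank, and the bound does not involve the condition number. The sample size has the optimal order for every aspect ratio. For wide matrices it approaches the number of degrees of freedom, which is half of what nuclear norm minimization needs. The proof treats the posterior mean as a time-varying approximate projection, following Leong and Traonmilin, and shows that EM generates its own geometric noise schedule.

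## 1 Introduction

We study the recovery of a matrix $\hat X\in\mathbb R^{d\times n}$ of rank at most $r$ from measurements
$$y=\mathcal A\hat X\in\mathbb R^m,$$
where $\mathcal A$ is linear and $m$ is much smaller than $dn$. A rank-$r$ matrix has $r(d+n-r)$ degrees of freedom. This number is the benchmark for the sample size [1].

The classical approach fixes a regularizer in advance. Nuclear norm minimization succeeds with $O(r(d+n))$ Gaussian measurements [2, 3], but at small rank it misses the benchmark by a factor between two and three [4, 5].

An empirical Bayes approach learns the prior from $y$ instead. The columns are modeled as independent draws from $\mathcal N(0,\Gamma)$, and $\Gamma$ is fitted by the EM algorithm [6]. Xin and Wipf [7] developed this matrix version of sparse Bayesian learning [8, 9] under the name Bayesian affine rank minimization. In their experiments, which also use a symmetrized variant, recovery persists down to the degrees-of-freedom limit. Their theory concerns the objective function. To our knowledge, the iterates have not been proved to recover $\hat X$ from compressive Gaussian measurements at any sample size.

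There are three obstacles. The likelihood is nonconvex and unbounded. Near the degrees-of-freedom limit, $\mathcal A$ has no restricted isometry property on rank-$2r$ matrices. Finally, the algorithm has no step size or smoothing parameter that could be slowed down for the analysis.

Our starting point is an idea of Leong and Traonmilin [10]. They read a minimum-mean-square-error (MMSE) denoiser as an approximate projection that changes with time. A diffusion-based solver then becomes a projected gradient method whose error follows the noise schedule. We show that *an EM step has the same form, with a noise level set by the small eigenvalues of the current covariance*. Most of the work lies in proving that this implicit noise level decays geometrically.

**Contributions.**

- We write the E-step as the fixed point of a projected gradient step with a time-varying approximate projection.
- Under a deterministic isotropy condition, we prove linear convergence from an uninformative initialization as soon as $m\ge(1+\varepsilon)rn$ (Theorem 1).
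- We verify this condition for Gaussian measurements when $(1+\varepsilon)rn+Krd\le m\le dn/K$ (Theorem 2). The coefficient of $rn$ is optimal among all methods.

## 2 Background and Related Work

**Empirical Bayes methods for recovery.** Xin and Wipf [7] relate the global minima of their objective to minimum-rank solutions, and exclude spurious stationary points in a special case. For sparse vectors, Wipf and Rao [9] describe the global and local minima of the analogous objective. Convergence to stationary points, and rates in the denoising case, are studied in [11, 12]. These results do not identify the limit of the iterates in our setting. The leave-out operators that we use are matrix versions of the sparsity factors of Faul and Tipping [13].

**Sample complexity of low-rank recovery.** When $r/d$ is small, the phase transition of nuclear norm minimization lies near $2r(d+n+\sqrt{dn})$ [4, 5]. Singular value projection [14] needs the rank as an input and achieves the order $r(d+n)$ through a restricted isometry property. For positive semidefinite matrices, factored gradient descent achieves this order up to a power of the condition number [15]. Romanov and Gavish [16] give evidence that message passing with a tuned shrinker approaches the degrees-of-freedom limit; see [17] for the block-sparse analogue. The corresponding state evolution theory [18] describes a fixed number of iterations as the dimension grows. Our result is nonasymptotic and covers the whole trajectory.

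**Denoisers as time-varying projections.** Leong and Traonmilin [10] analyze iterations $z\mapsto P^t(z)-\mu A^T(AP^t(z)-y)$, where $P^t$ is the denoiser of a known prior at a prescribed noise level. They combine a restricted isometry with a bound on the projection error. We borrow this decomposition. In our problem the algorithm produces both the prior and the noise level, so the projection error requires a different argument.

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. A *frame* is a matrix with orthonormal columns. If $X$ has columns $x_j$, then $\mathcal AX=\sum_{j=1}^nA_jx_j$ with $A_j\in\mathbb R^{m\times d}$.

A $d\times d$ matrix $D$ acts on matrices by left multiplication. Thus $\mathcal AD\mathcal A^*=\sum_jA_jDA_j^T$. For a positive operator $D$ we set $\|X\|_D^2=\langle X,DX\rangle$. For $S\subset\{1,\dots,n\}$, we denote by $X_S$ and $\mathcal A_S$ the restrictions to the columns in $S$. Finally,
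$$\alpha=\frac mn,\qquad \lambda=\frac{dn}m=\frac d\alpha,\qquad \Theta=\frac1n\hat X\hat X^T .$$

## 3 Problem Setup

Let $\Gamma\succ0$ and $W=\Gamma^{-1}$. One EM step computes
$$
\begin{aligned}
R&=\mathcal A\Gamma\mathcal A^*, & X&=\Gamma\mathcal A^*R^{-1}y,\\
V&=\frac1n\sum_{j=1}^n\big(\Gamma-\Gamma A_j^TR^{-1}A_j\Gamma\big),\qquad & \Gamma^+&=\frac1nXX^T+V.
\end{aligned}\tag{1}
$$
Here $X$ is the posterior mean and $V$ is the average posterior covariance of a column. This is the basic, unsymmetrized algorithm of [7] in the noiseless case. We start from $\Gamma_0=\gamma_0I$ and set $\Gamma_{t+1}=\Gamma_t^+$. A subscript $t$ marks quantities computed from $\Gamma_t$, and a superscript $+$ marks those computed from $\Gamma^+$.

Up to scaling and an additive constant, the negative log-likelihood is
$$L=Q+\frac1n\log\det R,\qquad Q=\frac1n\,y^TR^{-1}y .$$
The matrix $X$ minimizes $\|\cdot\|_W^2$ among all solutions of the measurement equation, and the minimum is $nQ$.

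The iterations are equivariant under rotations of $\mathbb R^n$. For the analysis we may therefore assume that $\hat X$ vanishes outside the columns $J=\{1,\dots,r\}$. We write $E=\hat X_J-X_J$.

## 4 Theoretical Framework

For a set $S$ of columns, define the leave-out operators
$$R_S=\sum_{j\notin S}A_j\Gamma A_j^T,\qquad M_S=\mathcal A_S^*R_S^{-1}\mathcal A_S,$$
and write $M_j=M_{\{j\}}$. The vector $\nu=R^{-1}y$ satisfies $R_J\nu=y-\mathcal A_JX_J$. Hence
$$R_J\nu=\mathcal A_JE,\qquad WX_J=\mathcal A_J^*\nu=M_JE.\tag{2}$$

Given $h>0$, set $\sigma^2=1/h$ and $Z=X+\sigma^2WX$. Then $X=PZ$, where $P=\Gamma(\Gamma+\sigma^2I)^{-1}$ is the MMSE denoiser of $\mathcal N(0,\Gamma)$ at noise level $\sigma$. By (2),
$$Z_J=PZ_J-\sigma^2\mathcal A_J^*R_J^{-1}\big(\mathcal A_JPZ_J-y\big),\qquad Z_J-\hat X_J=(\sigma^2M_J-I)E.\tag{3}$$
So $Z_J$ is a fixed point of the step studied in [10], for the whitened operator $R_J^{-1/2}\mathcal A_J$. The role of the restricted isometry constant is played by $\|\sigma^2M_J-I\|$. This operator acts on a space of dimension only $rd$, which is why it can be small when $m$ is close to $rn$.

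### 4.1 Preliminaries

Fix $\varepsilon\in(0,1]$ and set
$$k=\lfloor(1+\varepsilon/2)r\rfloor,\qquad \ell=k-r+1\in(\varepsilon r/2,\,r],\qquad w=\frac1d\operatorname{tr}W .$$

**Definition 1 (Flat covariance).** A matrix $\Gamma\succ0$ is *$\eta$-flat* if at most $k$ eigenvalues of $W$ are smaller than $(1-\eta)w$.

A flat covariance consists of a nearly constant floor and at most $k$ raised directions.

**Definition 2 (Isotropy).** The pair $(\mathcal A,\hat X)$ is *$(\eta,\kappa)$-isotropic at $\Gamma$* if there is $h>0$ with the following properties, where $S$ ranges over $J$ and all singletons.

- **(I1)** $w/(\kappa\lambda)\le h\le\kappa w/\lambda$, and $R_S\succeq I/(\kappa h)$.
- **(I2)** $\|M_S-hI\|\le\kappa\eta h$, and $\big\|\frac1n\sum_jM_j-hI\big\|\le\kappa\eta^2h$.
- **(I3)** $\|X_{J^c}\|_F\le\kappa\|E\|_F$, and there is $\tau\in[0,\kappa\|E\|_F^2/r]$ such that every frame $U\in\mathbb R^{d\times\ell}$ satisfies
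$$\big|\,\|U^TZ_{J^c}\|_F^2-\ell\tau\,\big|\le\kappa\eta^2\|E\|_F^2 .$$

Property (I1) ties the noise level to the floor. For flat $\Gamma$, it implies that all but $k$ eigenvalues of $P$ are of order at most $1/\lambda$. Property (I2) is the isometry condition. Property (I3) says that the residual is spread evenly over directions.

### 4.2 General results

**Theorem 1 (Convergence under isotropy).** Let $\varepsilon\in(0,1]$ and $\kappa\ge1$. There are $\eta_0,c,C>0$, depending only on $\varepsilon$ and $\kappa$, with the following property. Suppose that
$$0<\eta\le\eta_0,\qquad \lambda\ge\eta^{-4},\qquad m\ge(1+\varepsilon)rn,\qquad \max_j\|A_j\|\le2,$$
and that $(\mathcal A,\hat X)$ is $(\eta,\kappa)$-isotropic at every $\eta$-flat covariance. If $\gamma_0>0$ and $\gamma_0\ge\|\hat X\|_F^2/(\lambda rn)$, then every $\Gamma_t$ is $\eta$-flat, and
$$\|X_t-\hat X\|_F^2\le Cm\sigma_t^2,\qquad c\lambda\gamma_0e^{-Ct/\lambda}\le\sigma_t^2\le C\lambda\gamma_0e^{-ct/\lambda}.$$

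As in [10], the error is controlled by the noise level. Here the geometric decay of that level is part of the conclusion.

**Challenge.** The residual feeds back into $\Gamma$. It could stop the floor from falling. It could also raise spurious directions until some matrix of higher rank fits the data. Since only about $\varepsilon r$ spare dimensions are available, estimates that lose a constant factor cannot rule this out.

**Proof sketch.** Two inequalities give the threshold. The objective $L$ falls by a definite amount when $Q<\alpha$. The potential $\Phi=\operatorname{tr}(W\Theta)$ falls when $Q$ exceeds roughly $r$. If $\alpha\ge(1+\varepsilon)r$, a combination of the two therefore falls at every step, which forces the noise level down. Isotropy then shows that directions orthogonal to the columns of $\hat X$ lag behind the floor by only $O(\eta^2)$ on average. Hence $\eta$-flatness is preserved.

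### 4.3 Application to Gaussian measurements

Assume now that the entries of all $A_j$ are independent $\mathcal N(0,1/m)$ variables, and consider the range
$$d\le n,\qquad (1+\varepsilon)rn+Krd\le m\le dn/K.\tag{4}$$
The condition $d\le n$ can always be arranged by transposition.

**Proposition 1.** For every $\varepsilon\in(0,1]$ there is $\kappa$ with the following property. For every sufficiently small $\eta>0$ there are $K\ge\eta^{-4}$ and $c>0$ such that, under (4), with probability at least $1-e^{-cm}$:

- $\max_j\|A_j\|\le2$;
- for every $\hat X$ supported on $J$, the pair $(\mathcal A,\hat X)$ is $(\eta,\kappa)$-isotropic at every $\eta$-flat covariance.

**Theorem 2 (Exact recovery).** For every $\varepsilon\in(0,1]$ there are $K,c,C>0$ with the following property. Assume (4), and let $\hat X\ne0$ be a fixed matrix of rank at most $r$. With probability at least $1-e^{-cm}$, for every
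$$\gamma_0\ge\frac m{rn}\cdot\frac{\|\hat X\|_F^2}{dn},$$
the iterations (1) are well defined and satisfy
$$\|X_t-\hat X\|_F^2\le C\,dn\,\gamma_0\exp\Big(-c\,\frac m{dn}\,t\Big)\qquad\text{for all }t\ge0 .$$

**Corollary 1 (A tuning-free algorithm).** On the same event, the choice $\gamma_0=\|y\|^2/n$ is admissible. For $\zeta\in(0,1)$, it gives $\|X_t-\hat X\|_F\le\zeta\|\hat X\|_F$ after $O_\varepsilon(\lambda\log(d/\zeta))$ iterations. For every admissible $\gamma_0$ we also have $\Gamma_t\to\Theta$ and $\|\Gamma_t-\Theta\|\ge\gamma_0e^{-Ct/\lambda}$, so the time scale $\lambda$ is necessary for the covariance to converge.

**Remark 1 (Optimality).** Let $\hat X$ have rank $r$. The matrices whose columns lie in its column space form a linear space of dimension $rn$. If $m<rn$, infinitely many of them produce the measurements $y$, so no method can identify $\hat X$. Conversely, when $n\ge Kd/\varepsilon$, the lower bound in (4) holds with $m=\lceil(1+2\varepsilon)rn\rceil$. Nuclear norm minimization needs about $2rn$ measurements in this regime [4, 5].

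## 5 Discussion

We have shown that EM with a learned Gaussian prior recovers low-rank matrices from an order-optimal number of Gaussian measurements. For wide matrices it approaches the degrees-of-freedom limit, as the experiments of [7] suggested.

The result has limits. For square matrices we obtain the optimal order but not the optimal constant, and we have not tried to optimize $K$. The guarantee holds for a fixed matrix, in the compressive range $m\le dn/K$, without measurement noise. It does not cover the symmetrized variant of [7]. Matrix completion would also need new arguments, because entrywise sampling does not satisfy (I2).

## 6 Proofs for Section 4.2

Throughout this section the hypotheses of Theorem 1 hold. The constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ depend only on $\varepsilon$ and $\kappa$. In particular, they do not depend on $\eta$ or $t$. We take $\eta_0$ small enough that (I2) gives $\frac h2I\preceq M_S\preceq2hI$. Note that $r\le(1-\varepsilon/2)\alpha$ and $\ell\asymp r$.

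### 6.1 One step of EM

In this subsection $\Gamma$ is $\eta$-flat. Recall that $\Phi=\operatorname{tr}(W\Theta)$.

**Lemma 1.** The matrix $V$ is positive definite. With $\Lambda=V^{-1}$ and $H=\Lambda-W$, we have:

- (a) $\|H-hI\|\lesssim\eta^2h$;
- (b) $h\|X-\hat X\|_F^2+\|X_{J^c}\|_\Lambda^2\lesssim nQ$;
- (c) $\frac12\operatorname{tr}\big((\Gamma+\sigma^2I)^{-1}\Theta\big)\le Q\le2h\operatorname{tr}\Theta$;
- (d) $\Phi^+\le\Phi-(1-\varepsilon/8)Q+r$.

*Proof.* (a) The Woodbury identity gives $V=\frac1n\sum_j(W+M_j)^{-1}\succ0$. Set
$$\bar M=\frac1n\sum_jM_j,\qquad \bar\Lambda=W+\bar M,\qquad D_j=\bar\Lambda^{-1/2}(M_j-\bar M)\bar\Lambda^{-1/2}.$$
Since $\|D_j\|\lesssim\eta$, we have $I-D_j\preceq(I+D_j)^{-1}\preceq I-D_j+2D_j^2$. The $D_j$ sum to zero, so averaging and inverting gives
$$\bar\Lambda\succeq\Lambda\succeq\bar\Lambda-\frac2n\sum_j(M_j-\bar M)\bar\Lambda^{-1}(M_j-\bar M)\succeq\bar\Lambda-C\eta^2hI .$$
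The second part of (I2) completes the proof. In particular, $\frac h2I\preceq H\preceq2hI$ for small $\eta_0$.

(b) By (2),
$$\|E\|_{M_J}^2=\nu^TR_J\nu=\|X_{J^c}\|_W^2\le\|X\|_W^2=nQ .$$
Thus $h\|E\|_F^2\le2nQ$. Now use $\|X_{J^c}\|_F\le\kappa\|E\|_F$ and part (a).

(c) By (2), $\hat X_J=(\Gamma+M_J^{-1})\mathcal A_J^*\nu$. Hence
$$nQ=\langle\hat X_J,\mathcal A_J^*\nu\rangle=\langle\hat X_J,(\Gamma+M_J^{-1})^{-1}\hat X_J\rangle,$$
and both bounds follow from (I2).

(d) We have $\Gamma^+\succeq V+X_JX_J^T/n$. Use the variational formula for the inverse of the right side, and then choose $B=I_r$:
$$n\Phi^+\le\min_{B\in\mathbb R^{r\times r}}\Big\{\|\hat X_J-X_JB\|_\Lambda^2+n\|B\|_F^2\Big\}\le\|E\|_W^2+\|E\|_H^2+nr .$$
By (2),
$$\|E\|_W^2+\|E\|_{M_J}^2=\langle E,W\hat X_J\rangle=n\Phi-nQ .$$
Replacing $M_J$ by $H$ costs at most $C\eta h\|E\|_F^2\le2C\eta nQ$. This is at most $\varepsilon nQ/8$ for small $\eta_0$. ∎

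**Lemma 2.** We have $\operatorname{tr}(WV)=d-\alpha$ and $\operatorname{tr}(W\Gamma^+)=d-\alpha+Q$. Moreover,
$$L^+\le L-\frac{(\alpha-Q)_+^2}{2d}.$$

*Proof.* The trace identities follow from $\sum_j\operatorname{tr}(A_j^TR^{-1}A_j\Gamma)=m$ and $\|X\|_W^2=nQ$.

Up to a factor independent of $\Gamma$, the likelihood is the integral of the prior density over the solutions of the measurement equation. The likelihood ratio between $\Gamma^+$ and $\Gamma$ is therefore the posterior expectation of the ratio of prior densities. Jensen's inequality gives the usual EM bound [6]:
$$L-L^+\ge\operatorname{tr}(W\Gamma^+)-d-\log\det(W\Gamma^+).$$
Let $x=1+(Q-\alpha)/d$ be the mean eigenvalue of $W\Gamma^+$. By the AM–GM inequality, the right side is at least $d(x-1-\log x)\ge d(1-x)_+^2/2$. ∎

We compare $L$ with the reference function
$$\varphi(\beta)=\frac1n\log\det(\beta I+\mathcal A\Theta\mathcal A^*).$$
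Since $\mathcal A\Theta\mathcal A^*$ has rank at most $rn$,
$$\alpha-r\le\beta\varphi'(\beta)\le\alpha.\tag{5}$$

**Lemma 3.** We have $L\ge\varphi(\sigma^2)+Q/2-C\alpha$ and $L^+\le\varphi(\sigma^2)+C(Q+\alpha)$.

*Proof.* Let $N=\sigma^2I+\mathcal A\Theta\mathcal A^*$. By (I1), $\sigma^2\operatorname{tr}R^{-1}\le\kappa m$. Also,
$$A_j^TR^{-1}A_j=(\Gamma+M_j^{-1})^{-1}\preceq2(\Gamma+\sigma^2I)^{-1}.$$
With Lemma 1(c), this gives $\operatorname{tr}(R^{-1}N)\le\kappa m+4nQ$. By AM–GM,
$$\varphi(\sigma^2)-\frac1n\log\det R\le\alpha\log(\kappa+4Q/\alpha)\le Q/2+C\alpha,$$
which is the first bound.

For the second, note that $\Gamma^+\preceq2\Theta+D$ with $D=V+\frac2n(X-\hat X)(X-\hat X)^T$. Lemma 2 gives $h\operatorname{tr}V\le2\operatorname{tr}(HV)=2\alpha$. Hence $h\operatorname{tr}D\lesssim\alpha+Q$ by Lemma 1(b). Since $\|A_j\|\le2$,
$$\frac1n\log\det R^+-\varphi(\sigma^2)\le\frac1n\operatorname{tr}(N^{-1}R^+)\le2\alpha+4h\operatorname{tr}D\lesssim\alpha+Q .$$

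It remains to bound $Q^+$. As $\mathcal AX=y$, we have $nQ^+\le\|X\|_{W^+}^2$. The matrix $X_JX_J^T/n\preceq\Gamma^+$ has rank at most $r$, so $\|X_J\|_{W^+}^2\le nr$. Finally, $\|X_{J^c}\|_{W^+}^2\le\|X_{J^c}\|_\Lambda^2\lesssim nQ$. ∎

### 6.2 The implicit noise schedule

As long as the iterates are flat, define
$$\omega_0=1/\gamma_0,\qquad\omega_{s+1}=\omega_s+2h_s,\qquad u_s=\omega_s/w_s .$$
Since $W^+\preceq\Lambda\preceq W+2hI$, we have $W_s\preceq\omega_sI$, and so $u_s\ge1$. By (I1),
$$\frac{\omega_{s+1}}{\omega_s}\le1+\frac{2\kappa}{\lambda u_s}\le2,\qquad\sigma_s^2\asymp\frac{\lambda u_s}{\omega_s}.\tag{6}$$
Also $\Gamma_s+\sigma_s^2I\preceq(1+\sigma_s^2\omega_s)\Gamma_s$, so Lemma 1(c) gives
$$\Phi_s\lesssim\lambda u_sQ_s.\tag{7}$$

**Lemma 4.** Suppose $\Gamma_0,\dots,\Gamma_t$ are $\eta$-flat. Then $Q_s\lesssim\alpha$ and $u_s\lesssim1$ for all $s\le t$, and
$$\sum_{s\le t}h_s\,(1+Q_s/r)\lesssim\omega_{t+1}.$$

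*Proof.* Consider the potential
$$\Psi_s=\lambda\big(L_s-\varphi(\lambda/\omega_s)\big)+\frac\varepsilon4\Phi_s .$$

**Step 1: Drift.** Let $a=\frac\varepsilon4(1-\frac\varepsilon4)$. Lemmas 2 and 1(d) give
$$\lambda(L_{s+1}-L_s)\le-\frac{(\alpha-Q_s)_+^2}{2\alpha}\le-a(\alpha-Q_s)+\frac{a^2\alpha}2,$$
$$\Phi_{s+1}-\Phi_s\le-\Big(1-\frac\varepsilon8\Big)Q_s+\Big(1-\frac\varepsilon2\Big)\alpha .$$
By (5) and (6), the change of the reference term contributes at most $2\kappa\alpha/u_s$. Adding up, and using $a\le\varepsilon/4$,
$$\Psi_{s+1}\le\Psi_s-\frac{\varepsilon^2}{32}(\alpha+Q_s)+\frac{2\kappa\alpha}{u_s}.\tag{8}$$

**Step 2: The potential stays below $Cd$.** The assumption on $\gamma_0$ says that $\Phi_0\le\lambda r\le d$. Lemma 1(c) and (I1) then give $Q_0\lesssim r$. Since $\operatorname{tr}R_0\le4\lambda\gamma_0m$,
$$\frac1n\log\det R_0\le\alpha\log(4\lambda\gamma_0)\le\varphi(\lambda\gamma_0)+\alpha\log4 .$$
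Hence $\Psi_0\le Cd$.

Now suppose $\Psi_{s+1}>\Psi_s$. By (8) and $u_s\ge1$, we have $u_s\lesssim1$ and $Q_s\lesssim\alpha$. Then (7) gives $\Phi_{s+1}\le\Phi_s+r\lesssim d$. Lemma 3, (5) and (6) give
$$L_{s+1}\le\varphi(\sigma_s^2)+C\alpha\le\varphi(\lambda/\omega_{s+1})+C'\alpha .$$
So whenever the potential increases, its new value is at most a fixed constant times $d$. It follows that $\Psi_s\le Cd$ for all $s\le t$.

**Step 3: Pointwise bounds.** Lemma 3, (5) and (6) also give
$$L_s-\varphi(\lambda/\omega_s)\ge Q_s/2+(\alpha-r)\log u_s-C\alpha .$$
By Step 2, the left side is at most $C\alpha$. Since $\alpha-r\ge\varepsilon\alpha/2$, we obtain $Q_s\lesssim\alpha$ and $u_s\lesssim1$.

**Step 4: The weighted sum.** By Lemma 1(d) and (7), we now have $\Phi_{s+1}\le(1-c/\lambda)\Phi_s+r$. Hence $\Phi_s\lesssim\lambda r$ for $s\le t$. Using $h_s\asymp\omega_s/\lambda$ and $Q_s\le2(\Phi_s-\Phi_{s+1}+r)$, and summing by parts,
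$$\sum_{s\le t}h_sQ_s\lesssim\frac1\lambda\sum_{s\le t}\omega_s(\Phi_s-\Phi_{s+1}+r)\lesssim\frac{\omega_t}\lambda\max_{s\le t}\Phi_s+r\sum_{s\le t}h_s .$$
Since $\sum_{s\le t}h_s\le\omega_{t+1}$, the claim follows. ∎

### 6.3 Preservation of flatness

For a frame $U\in\mathbb R^{d\times\ell}$ with $U^T\hat X=0$, define
$$g_U(\Gamma)=\frac1d\operatorname{tr}W-\frac1\ell\operatorname{tr}(U^TWU).$$

**Lemma 5.** If $\Gamma$ is $\eta$-flat and $Q\lesssim\alpha$, then
$$g_U(\Gamma^+)\le g_U(\Gamma)+C\eta^2h\,(1+Q/r).$$

*Proof.* By the Woodbury identity, $W^+=W+H-Y$, where
$$Y=\Lambda XTX^T\Lambda,\qquad T=(nI+X^T\Lambda X)^{-1}.$$
By Lemma 1(a), the term $H$ changes $g_U$ by at most $C\eta^2h$. We compare both normalized traces of $Y$ with $h^2\tau/n$. We repeatedly use $h\|E\|_F^2\le2nQ$, which also gives $h^2\tau/n\lesssim hQ/r$.

**Step 1: Upper bound on the range of $U$.** We have $\Lambda X=hZ+(H-hI)X$. Moreover, $T\preceq I/n$ and $XTX^T\preceq\Lambda^{-1}\preceq2I/h$. Therefore
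$$\sqrt{\operatorname{tr}(U^TYU)}\le\frac h{\sqrt n}\|U^TZ\|_F+C\eta^2\sqrt{\ell h}.$$
By (3) and (I2),
$$\|U^TZ_J\|_F=\|U^T(Z_J-\hat X_J)\|_F\le\kappa\eta\|E\|_F .$$
With (I3), this gives $\|U^TZ\|_F^2\le\ell\tau+C\eta^2\|E\|_F^2$. Squaring the first bound yields
$$\frac1\ell\operatorname{tr}(U^TYU)\le\frac{h^2\tau}n+C\eta^2h\,(1+Q/r).\tag{9}$$

**Step 2: Lower bound on the full trace.** Let $\Pi$ be the spectral projector of $X_{J^c}^T\Lambda X_{J^c}$ onto its eigenvalues that are at most $\eta^2n$. By Lemma 1(b), the rank $q$ of $I-\Pi$ satisfies $q\lesssim Q/\eta^2\lesssim\alpha/\eta^2$. Since $\lambda\ge\eta^{-4}$, we get $q+\ell\lesssim\eta^2d$.

Inverting the inequality $\Gamma^+\succeq V+X_{J^c}\Pi X_{J^c}^T/n$ gives
$$\operatorname{tr}Y\ge\frac{\|\Lambda X_{J^c}\Pi\|_F^2}{(1+\eta^2)n},\qquad\text{where}\quad\|\Lambda X_{J^c}-hZ_{J^c}\|_F\lesssim\eta^2h\|E\|_F .$$
Averaging (I3) over a uniformly random frame gives
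$$\big|\,\|Z_{J^c}\|_F^2-d\tau\,\big|\lesssim\eta^2\frac dr\|E\|_F^2 .$$
In particular, $\|Z_{J^c}\|_F^2\lesssim\frac dr\|E\|_F^2$. By (I3) again, the $\ell$ largest squared singular values of $Z_{J^c}$ sum to at most $C\|E\|_F^2$. Hence
$$\|Z_{J^c}(I-\Pi)\|_F^2\lesssim\frac{q+\ell}\ell\|E\|_F^2\lesssim\eta^2\frac dr\|E\|_F^2 .$$
Together these estimates give
$$\frac1d\operatorname{tr}Y\ge\frac{h^2\tau}n-C\eta^2hQ/r .$$
Subtracting this from (9) proves the lemma. ∎

*Proof of Theorem 1.* The matrix $\Gamma_0$ is flat, and $g_U(\Gamma_0)=0$ for every $U$. Suppose $\Gamma_0,\dots,\Gamma_t$ are flat. Then $\Gamma_{t+1}\succeq V_t\succ0$, and Lemmas 4 and 5 give
$$g_U(\Gamma_{t+1})\le C\eta^2\omega_{t+1}$$
for every frame $U\in\mathbb R^{d\times\ell}$ with $U^T\hat X=0$.

Next we compare $\omega_{t+1}$ with $w_{t+1}$. Flatness and $k\le2d/\lambda$ give $\operatorname{tr}W_t^{1/2}\ge d\sqrt{w_t}/2$. By the Cauchy–Schwarz inequality and Lemmas 2 and 4,
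$$\big(\operatorname{tr}W_t^{1/2}\big)^2\le\operatorname{tr}(W_{t+1})\operatorname{tr}(W_t\Gamma_{t+1})\lesssim d^2w_{t+1}.$$
Thus $w_{t+1}\gtrsim w_t\gtrsim\omega_t\gtrsim\omega_{t+1}$, and so $g_U(\Gamma_{t+1})\le C\eta^2w_{t+1}$.

If $\Gamma_{t+1}$ were not flat, the quadratic form of $W_{t+1}$ would be smaller than $(1-\eta)w_{t+1}$ on the unit sphere of a subspace of dimension $k+1$. That subspace contains $k+1-r=\ell$ orthonormal vectors orthogonal to the columns of $\hat X$. They form a frame $U$ with $g_U(\Gamma_{t+1})>\eta w_{t+1}$. This is a contradiction when $\eta_0<1/C$.

By induction, all iterates are flat. Lemma 4 and (I1) then give $h_t\asymp\omega_t/\lambda$ for all $t$, so
$$1+c/\lambda\le\omega_{t+1}/\omega_t\le1+C/\lambda .$$
This proves the bounds on $\sigma_t^2\asymp\lambda/\omega_t$. Finally, Lemma 1(b) gives $\|X_t-\hat X\|_F^2\lesssim nQ_t\sigma_t^2\lesssim m\sigma_t^2$. ∎

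## 7 Proofs for Section 4.3

In this section, constants hidden in $\lesssim$ depend only on $\varepsilon$, and $O(a)$ denotes a term of norm $\lesssim a$. We first fix $\eta$ small and then $K\ge\eta^{-4}$ large. "With high probability" means with probability at least $1-e^{-cm}$, where $c=c(\varepsilon,\eta)$. Condition (4) implies
$$\lambda\ge K,\qquad \frac{rd}m\le\frac1K,\qquad m\ge n\ge d\ge Kr,\qquad \frac{kn}m\le1-\frac\varepsilon4 .$$

We use three standard facts. Let $A$ be an $m\times q$ matrix with independent $\mathcal N(0,1/m)$ entries.

- **Singular values [19].** With probability at least $1-2e^{-ms^2/2}$, all $\min(m,q)$ singular values of $A$ lie between $|1-\sqrt{q/m}|-s$ and $1+\sqrt{q/m}+s$.
- **Hanson–Wright inequality [20].** For a standard Gaussian vector $\xi$ and a fixed matrix $N$, with probability at least $1-2e^{-x}$, we have $|\xi^TN\xi-\operatorname{tr}N|\lesssim\|N\|_F\sqrt x+\|N\|x$.
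- **Nets.** For $s\le1$, any subset of the unit ball of a $q$-dimensional normed space contains an $s$-net of size at most $(3/s)^q$.

The last two facts show that, for a fixed symmetric $N$ with $\|N\|\lesssim1$,
$$\mathbb P\Big(\big\|A^TNA-\tfrac{\operatorname{tr}N}mI\big\|>\eta^2\Big)\le2\cdot12^q\,e^{-c_\varepsilon\eta^4m}.\tag{10}$$

### 7.1 Uniform norm bounds

For a symmetric $d\times d$ matrix $D$, let
$$\mathcal T(D)=\frac1\lambda\mathcal AD\mathcal A^*-\frac{\operatorname{tr}D}dI .$$
Let $\|\cdot\|_{(q)}$ be the sum of the $q$ largest singular values. Let $\mathcal S$ consist of the sets $J$, $\{j\}$ and $J\cup\{j\}$, for $j\le n$.

**Lemma 6.** With high probability, the following statements hold.

- (a) $\|\mathcal A_S\|\le2$ for all $S\in\mathcal S$, and $\|\mathcal T(I)\|\lesssim\lambda^{-1/2}$.
- (b) Every $Y$ of rank at most $q$ satisfies $\|\mathcal AY\|\lesssim(1+\sqrt{qn/m})\|Y\|_F$.
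- (c) Every $Y$ of rank at most $k$ satisfies $\|\mathcal AY\|\ge\frac\varepsilon{32}\|Y\|_F$.
- (d) For $q\in\{1,n\}$ and every symmetric $D$ with $\|D\|\le1$,
$$\frac1q\|\mathcal T(D)\|_{(q)}\lesssim\sqrt{\frac1\lambda+\frac d{qn}} .$$

*Proof.* Part (a) follows from the singular value bound and a union bound over $\mathcal S$.

(b) The operator $B\mapsto\mathcal A(UB)$ depends linearly on $U\in\mathbb R^{d\times q}$. It therefore suffices to bound its norm on a $\frac12$-net of $\{\|U\|\le1\}$, which has at most $6^{qd}$ points. At each point, the norm is at most that of an $m\times qn$ Gaussian matrix. Apply the singular value bound with $s^2=2+6qd/m$, sum over $q$, and use $d\le n$.

(c) For a fixed frame $U\in\mathbb R^{d\times k}$, the same operator has smallest singular value at least
$$1-\sqrt{kn/m}-\varepsilon/16\ge\varepsilon/16,$$
except with probability $2e^{-\varepsilon^2m/512}$. By (b), it is Lipschitz in $U$ with an absolute constant. Take a union bound over a net of frames whose mesh is a small multiple of $\varepsilon$. The net has $(C/\varepsilon)^{kd}$ points, and $kd\le2m/K$.

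(d) The quantity $\|\mathcal T(D)\|_{(q)}$ is the supremum of $\operatorname{tr}(N_1^T\mathcal T(D)N_2)$ over $m\times q$ matrices $N_1,N_2$ of norm at most one. This form is trilinear in $(D,N_1,N_2)$, so passing to $\frac16$-nets loses at most a factor of two.

For fixed arguments, the form is $1/(dn)$ times a centered Gaussian quadratic form. The matrix of that form has operator norm at most $1$ and Frobenius norm at most $\sqrt{dnq}$. Apply the Hanson–Wright inequality with $x=C(qm+d^2)$, and note that $x/(dnq)=C(1/\lambda+d/(qn))\lesssim1$. ∎

### 7.2 An exactly isotropic floor

Let $G\succeq0$ have rank at most $k$. For $S\in\mathcal S\cup\{\emptyset\}$ and a frame $U\in\mathbb R^{d\times\ell}$, define
$$B_S=\Big(I+\sum_{j\notin S}A_jGA_j^T\Big)^{-1},\qquad h=\frac{\operatorname{tr}B_J}m,\qquad h'=\frac{\operatorname{tr}B_J^2}m,$$
$$\mathcal L_U=U^T(I+hG)\mathcal A_{J^c}^*B_J .$$
We have $0\prec B_S\preceq I$, and $B_J$ is the identity on a subspace of codimension at most $kn$. Hence $\varepsilon/4\le h\le1$.

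**Lemma 7.** With high probability, the following statements hold for all such $G$ and $U$.

- (a) $\|G\mathcal A_{S^c}^*B_S\|\lesssim1$ for $S\in\mathcal S\cup\{\emptyset\}$, and $\|\mathcal L_U\|\lesssim1$.
- (b) $\mathcal A_S^*B_S\mathcal A_S=hI+O(\eta^2)$ and $\mathcal A_S^*B_S^2\mathcal A_S=h'I+O(\eta^2)$ for $S\in\mathcal S$.
- (c) $B_SA_j(I+hG)=B_{S\cup\{j\}}A_j+O(\eta^2)$ for $S\in\{\emptyset,J\}$ and $j\notin S$.
- (d) $\mathcal A_J^*\mathcal L_U^*\mathcal L_U\mathcal A_J=\frac{\ell(n-r)h'}mI+O(\eta^2)$.

*Proof.* **Step 1: A bounded parametrization.** Write $G=\Xi(I-\Xi^T\Xi)^{-1}\Xi^T$ with $\Xi\in\mathbb R^{d\times k}$ and $\|\Xi\|<1$. Set
$$\mathcal U(Y)=\mathcal A_{S^c}(\Xi Y),\qquad N=I-\Xi^T\Xi+\mathcal U^*\mathcal U .$$
The Woodbury identity gives
$$B_S=I-\mathcal UN^{-1}\mathcal U^*,\qquad G\mathcal A_{S^c}^*B_S=\Xi N^{-1}\mathcal U^* .$$
On the event of Lemma 6, we have $N\succeq(\varepsilon/32)^2I$. On the same event, $\mathcal U$ is bounded and Lipschitz in $\Xi$, and $U^T\mathcal A_{J^c}^*$ is bounded and Lipschitz in $U$.

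Consequently $B_S$, $G\mathcal A_{S^c}^*B_S$, $h$, $h'$ and $\mathcal L_U$ are bounded and Lipschitz in $(\Xi,U)$. All these bounds are in operator norm, with constants depending only on $\varepsilon$. This proves (a).

**Step 2: Concentration.** Fix deterministic $\eta^2$-nets for $\Xi$ and $U$. Their product has at most $(3/\eta^2)^{3rd}$ points. At each point, $B_S$ is independent of $\mathcal A_S$, and $\mathcal L_U$ is independent of $\mathcal A_J$.

Apply (10) conditionally, with $q\le2rd$, to $B_S$, $B_S^2$ and $\mathcal L_U^*\mathcal L_U$. In the last case, do so on the event that $\|\mathcal L_U\|$ obeys the bound in (a), which depends only on $\mathcal A_{J^c}$. Since $rd\le m/K$, the union bound over the nets and over $\mathcal S$ succeeds for large $K$. By Step 1, for all $(\Xi,U)$ and $p\in\{1,2\}$,
$$\mathcal A_S^*B_S^p\mathcal A_S=\frac{\operatorname{tr}B_S^p}mI+O(\eta^2),\qquad \mathcal A_J^*\mathcal L_U^*\mathcal L_U\mathcal A_J=\frac{\operatorname{tr}(\mathcal L_U^*\mathcal L_U)}mI+O(\eta^2).\tag{11}$$
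The difference $B_S^p-B_J^p$ has norm at most $1$ and rank at most $4rd$. Its normalized trace is therefore at most $4/K$ in absolute value. This proves (b).

**Step 3: Removing one column.** Let $S'=S\cup\{j\}$. The resolvent identity gives
$$B_SA_j(I+hG)-B_{S'}A_j=B_SA_jG\,\big(hI-A_j^TB_{S'}A_j\big).$$
Part (c) now follows from (a) and (b). Using (b) and (c),
$$\operatorname{tr}(\mathcal L_U^*\mathcal L_U)=\sum_{j\notin J}\|B_JA_j(I+hG)U\|_F^2=\ell(n-r)\big(h'+O(\eta^2)\big).$$
Since $\ell n\le m$, substituting this into (11) proves (d). ∎

### 7.3 General flat covariances

*Proof of Proposition 1.* We work on the events of Lemmas 6 and 7. Let $\Gamma$ be $\eta$-flat.

**Step 1: Separating the floor.** Set $f=1/((1-\eta)w)$. Let $F$ be obtained from $\Gamma$ by capping its eigenvalues at $f$. Then $G=\Gamma-F\succeq0$ has rank at most $k$. Since $\operatorname{tr}F^{-1}\le(d+k)w$ and $k\le\eta d$,
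$$f\ge\frac{\operatorname{tr}F}d\ge\frac d{\operatorname{tr}F^{-1}}\ge(1-2\eta)f .$$
Definition 2 is unchanged when $\Gamma$ and $1/h$ are multiplied by the same number. We may thus assume that $\operatorname{tr}F/d=1/\lambda$. Then $w\asymp\lambda$ and $\|F\|\le2/\lambda$. We take $h$ from Section 7.2.

Put
$$\Delta=\mathcal AF\mathcal A^*-I=\lambda f\,\mathcal T(F/f),\qquad\chi=\|\Delta\|+\lambda^{-1/2}.$$
We claim that
$$\chi\lesssim\eta,\qquad\chi\sqrt{r/\alpha}\lesssim\eta^2,\qquad\frac1n\|\Delta\|_{(n)}\lesssim\eta^2.\tag{12}$$
The last two bounds follow from Lemma 6(d), because $\frac dn\cdot\frac r\alpha=\frac{rd}m\le\frac1K$ and $\frac d{n^2}\le\frac1K$.

For the first, let $D=I-F/f$. Then $0\preceq D\preceq I$ and $\operatorname{tr}D\le2\eta d$. So $D$ is a convex combination of orthogonal projectors of rank at most $\lceil2\eta d\rceil$. Lemma 6(b) gives $\|\mathcal AD\mathcal A^*\|\lesssim1+\eta\lambda$, and hence $\|\mathcal T(D)\|\lesssim\eta$. Since $\mathcal T(F/f)=\mathcal T(I)-\mathcal T(D)$, Lemma 6(a) completes the proof of (12).

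**Step 2: Properties (I1) and (I2).** For $S\in\mathcal S$,
$$R_S=B_S^{-1}+\Delta_S,\qquad\Delta_S=\Delta-\mathcal A_SF\mathcal A_S^*=\Delta+O(1/\lambda).$$
Thus $R_S\succeq I/2$ for small $\eta$. As $h\asymp1\asymp w/\lambda$, property (I1) follows. Expanding the inverse and using Lemma 7(b),
$$M_S=hI-\mathcal A_S^*B_S\Delta B_S\mathcal A_S+O(\eta^2)=hI+O(\eta).$$

To treat the average of the $M_j$, fix a unit vector $v\in\mathbb R^d$. Let $N_v$ be the $m\times n$ matrix with columns $B_\emptyset A_j(I+hG)v$. For $z\in\mathbb R^n$,
$$N_vz=B_\emptyset\mathcal A(vz^T)+hB_\emptyset\mathcal A(Gvz^T).$$
Lemmas 6(b) and 7(a) therefore give $\|N_v\|\lesssim1$. By Lemma 7(c) and (12),
$$\Big|\frac1n\sum_jv^TM_jv-h\Big|\lesssim\frac1n\big|\operatorname{tr}(N_v^T\Delta N_v)\big|+\eta^2\lesssim\frac1n\|\Delta\|_{(n)}+\eta^2\lesssim\eta^2 .$$
This proves (I2).

**Step 3: Property (I3).** By (2), $\|\nu\|\lesssim\|E\|_F$ and
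$$\nu=B_J\xi,\qquad\xi=\mathcal A_JE-\Delta_J\nu=\mathcal A_JE+O(\chi\|E\|_F).$$
Moreover,
$$\|F\mathcal A_{J^c}^*\nu\|_F^2\le\|F\|\;\nu^T\mathcal AF\mathcal A^*\nu\lesssim\|E\|_F^2/\lambda .$$
Since $X_{J^c}=G\mathcal A_{J^c}^*B_J\xi+F\mathcal A_{J^c}^*\nu$, Lemma 7(a) gives $\|X_{J^c}\|_F\lesssim\|E\|_F$.

Next, $hZ_{J^c}=(I+h\Gamma)\mathcal A_{J^c}^*\nu$. The same estimates give
$$\|hU^TZ_{J^c}-\mathcal L_U\mathcal A_JE\|_F\lesssim\chi\|E\|_F .$$
By Lemma 7(d), $\|\mathcal L_U\mathcal A_JE\|_F\lesssim(\sqrt{r/\alpha}+\eta)\|E\|_F$. Comparing squared norms, and using (12) and Lemma 7(d) once more,
$$h^2\|U^TZ_{J^c}\|_F^2=\Big(\frac{\ell(n-r)h'}m+O(\eta^2)\Big)\|E\|_F^2 .$$
Hence (I3) holds with
$$\tau=\frac{(n-r)h'}{mh^2}\|E\|_F^2\lesssim\frac{\|E\|_F^2}r .$$
All constants in (I1)–(I3) depend only on $\varepsilon$, and this determines $\kappa$. ∎

*Proof of Theorem 2.* The law of $\mathcal A$ is invariant under rotations of $\mathbb R^n$, so we may assume that $\hat X$ is supported on $J$. Take $\kappa$ from Proposition 1. Choose $\eta$ small enough for both Proposition 1 and Theorem 1, and take the corresponding $K$. Theorem 1 now applies. Since $m\lambda=dn$, its conclusion is the stated bound. ∎

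*Proof of Corollary 1.* Lemma 6 gives $\frac\varepsilon{32}\|\hat X\|_F\le\|y\|\le2\|\hat X\|_F$. We may assume $K\ge(32/\varepsilon)^2$, so $\gamma_0=\|y\|^2/n$ is admissible. It satisfies $dn\gamma_0\le4d\|\hat X\|_F^2$, which yields the iteration count.

By Lemma 1(a), $V_t\preceq2\sigma_t^2I\to0$. Hence $\Gamma_{t+1}=X_tX_t^T/n+V_t\to\Theta$. Finally, $\Theta$ is singular and $\Gamma_t\succeq I/\omega_t$, so (6) gives $\|\Gamma_t-\Theta\|\ge1/\omega_t\ge\gamma_0e^{-Ct/\lambda}$. ∎
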